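# On Sharp Brunn–Minkowski and Isodiametric Inequalities in Compact Lie Groups up to Half the Injectivity Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be compact sets of orthogonal matrices such that every product $ab$ is nonsymmetric positive semidefinite (NS-psd). We prove that the principal square roots $\sqrt{ab}$ form a set of Haar measure at least $\sqrt{\mu(A)\mu(B)}$, and that this bound is sharp. The inequality and its functional form hold on every compact connected Lie group with a bi-invariant Finsler metric, provided the products lie within half the injectivity radius of the identity. It follows that, for diameters up to half the injectivity radius, balls are the only closed sets of largest measure with a given diameter. The key step is a determinant inequality that characterizes the NS-psd rotations. Finally, we prove the isodiametric inequality in every Riemannian symmetric space for all sufficiently small diameters.

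**Keywords:** Nonsymmetric positive semidefinite matrix; $P_0$-matrix; Brunn–Minkowski inequality; isodiametric inequality; compact Lie group; optimal transport.

**AMS subject classification:** 52A40, 15A45, 22E15, 49Q22.

## 1 Introduction

A real $n\times n$ matrix $X$ is called NS-psd if $u^TXu\ge0$ for every $u\in\mathbb R^n$. These matrices form a convex cone $\mathcal M^n_+$. They are all $P_0$-matrices, that is, their principal minors are nonnegative. Wang, Xiu and Han [20] proved that $\mathcal M^n_+$ is a maximal convex cone of $P_0$-matrices. In particular, $X$ is NS-psd exactly when $X+S$ is a $P_0$-matrix for every symmetric positive definite $S$.

We show that a quantitative form of this fact solves an extremal problem about measure. The orthogonal matrices in $\mathcal M_+^n$ are those within operator distance $\sqrt2$ of the identity. So asking for the largest set of rotations whose quotients $UV^T$ are all NS-psd is an instance of the *isodiametric problem*: find the largest set of a given diameter. The following is known about this problem and about product sets.

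- In a finite-dimensional normed space balls are optimal, by the Brunn–Minkowski inequality; see [2, 8].
- Balls are optimal in spheres and real hyperbolic spaces [18, 3]. The proofs use symmetrization, which is unavailable in general compact groups. In Carnot groups balls can fail to be optimal [17].
- The Riemannian Brunn–Minkowski inequality of [4] concerns geodesic midpoints. It does not directly give an isodiametric inequality. In positive curvature, the midpoint of $x$ and $y^{-1}$ can be farther from the identity than half the distance from $x$ to $y$.
- Lower bounds for $\mu(AB)$ in compact groups were obtained by Kemperman [11], Jing, Tran and Zhang [9], and Machado [13]. The last of these is the closest to our work. It uses optimal transport to prove a local Brunn–Minkowski inequality, with a loss that disappears only as the sets shrink to a point.

Let $G$ be a compact connected Lie group with a bi-invariant Finsler metric of injectivity radius $\iota$. Our main result (Theorem 4.2) gives

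$$\mu\big(\{\sqrt{ab}:a\in A,\ b\in B\}\big)\ \ge\ \sqrt{\mu(A)\mu(B)} \tag{1.1}$$

for all compact $A,B$ such that $AB$ lies within distance $\iota/2$ of the identity. Equality holds when $A=B$ is any ball about the identity of radius at most $\iota/4$. Hence balls solve the isodiametric problem for all diameters up to $\iota/2$. To our knowledge this is new even for the standard Riemannian metric of $SU(3)$.

Section 2 collects the tools. In Section 3 we prove the determinant inequality and describe the balls of $G$. In Section 4 we prove (1.1), determine the extremal sets, and specialize to the classical groups. In Section 5 we treat arbitrary symmetric spaces, including complex projective spaces and Grassmannians, for sufficiently small diameters.

## 2 Preliminaries

**Invariant norms.** Let $G$ be a compact connected Lie group of dimension $q\ge1$, with Lie algebra $\mathfrak g$. Fix an $\mathrm{Ad}$-invariant inner product on $\mathfrak g$, with norm $|\cdot|$. Its volume $\mu$ is a Haar measure.

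Let $N$ be any $\mathrm{Ad}$-invariant norm on $\mathfrak g$, not necessarily smooth. It defines a bi-invariant length distance $d_N$. The *injectivity radius* $\iota$ is the largest number such that $\exp$ is injective on $\{N<\iota\}$. We have

$$\|\mathrm{ad}\,X\|\le 2\pi N(X)/\iota. \tag{2.1}$$

Otherwise some $X$ has $N(X)<\iota$ and $\|\mathrm{ad}\,X\|=2\pi$. Since $\mathrm{ad}\,X$ is skew-symmetric, there is then a $Y$ with $e^{\mathrm{ad}X}Y=Y$ and $[X,Y]\ne0$. Both $N$ and $\exp$ are constant on the nonconstant curve $\mathrm{Ad}(e^{tY})X$, a contradiction.

**The logarithm.** By (2.1), $\exp$ is a diffeomorphism from $\{N<\iota\}$ onto an open set. Denote its inverse by $\log$, and put $\sqrt u=\exp(\frac12\log u)$. If a curve $u(t)=e^{U(t)}$ in this set satisfies $\dot uu^{-1}=Y$, the formula for the derivative of $\exp$ gives

$$\dot U=\varphi(\mathrm{ad}\,U)Y,\qquad \varphi(z)=\frac z{e^z-1}. \tag{2.2}$$

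We factor

$$\varphi(\mathrm{ad}\,U)=HR^{-1},\qquad H=\frac{\mathrm{ad}\,U/2}{\sinh(\mathrm{ad}\,U/2)},\qquad R=e^{\mathrm{ad}U/2}=\mathrm{Ad}\sqrt u. \tag{2.3}$$

Here $H$ is symmetric positive definite, $R$ is a rotation, and they commute. By (2.1), both $R$ and $HR^{-1}$ are NS-psd when $N(U)\le\iota/2$. Their symmetric parts are positive definite when $N(U)<\iota/2$.

**Optimal couplings.** Let $f_1,f_2$ be compactly supported probability densities on a $q$-dimensional Riemannian manifold. Let $k(x,y)$ be smooth near the product of their supports. Among the couplings of $f_1$ and $f_2$ there is one, $\gamma$, that *maximizes* $\int k\,d\gamma$. Its support $\Gamma$ is cyclically monotone [7]:

$$\sum_{i=1}^l k(x_i,y_i)\ge\sum_{i=1}^l k(x_i,y_{i+1})\quad\text{for all }(x_i,y_i)\in\Gamma,\quad y_{l+1}=y_1. \tag{2.4}$$

Transport proofs of the Brunn–Minkowski inequality by optimal maps go back to McCann [14]. We will parametrize $\Gamma$ in the manner of Minty [16] and of McCann, Pass and Warren [15]. The geometric mean of the two Jacobians below is the area element studied in [12].

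**Lemma 2.1** *Let $D$ be a Borel subset of a $q$-dimensional Riemannian manifold. Let $\xi\mapsto(x(\xi),y(\xi))$ be a locally Lipschitz map $D\to\Gamma$ that pushes a probability measure $\nu$ forward to $\gamma$. Write $J_x,J_y$ for the absolute Jacobians of $x,y$. Then:*

(i) *$\nu$ has a density $p$, and $p\le\sqrt{f_1(x)f_2(y)J_xJ_y}$ almost everywhere.*

(ii) *At almost every point of $D$, the bilinear form $\beta(Z,Z')=\partial_x\partial_yk\,(dx\,Z,\ dy\,Z')$ is symmetric and positive semidefinite.*

**Proof.** Extend the maps locally, in charts, to Lipschitz maps. By Rademacher's theorem they are differentiable at almost every density point of $D$, and there the derivatives do not depend on the extension.

(i) For Borel $F\subseteq D$, the area formula [6] gives
$$\nu(F)\le\int_{x(F)}f_1\le\int_Ff_1(x)J_x.$$
So $\nu$ has a density $p\le f_1(x)J_x$. Likewise $p\le f_2(y)J_y$.

(ii) Fix a density point of differentiability, and center all charts at it and its images. Taylor's formula gives
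$$k(x,y)=k(x,0)+k(0,y)-k(0,0)+\partial_x\partial_yk|_0(x,y)+O\big(|x||y|(|x|+|y|)\big).$$
Given $Z_1,\dots,Z_l$, apply (2.4) to points of $D$ of the form $tZ_i+o(t)$. The terms depending on only one variable cancel. Dividing by $t^2$ and letting $t\to0$ gives $\sum_i\beta(Z_i,Z_i-Z_{i+1})\ge0$.

The cycle $(Z,0)$ gives $\beta(Z,Z)\ge0$. Finer and finer partitions of the closed curve $Z\cos t+Z'\sin t$ give $\beta(Z',Z)\ge\beta(Z,Z')$. Exchanging $Z$ and $Z'$ proves symmetry. □

**Basic notations**

- $X\succeq0$ and $X\succ0$: the symmetric part of $X$ is positive semidefinite, respectively positive definite.
- $\mathcal S^q_+$: the symmetric positive semidefinite matrices of order $q$.
- $X_{\alpha\alpha}$: the principal submatrix indexed by $\alpha$. The empty determinant is $1$.
- $\|\cdot\|$: the operator norm.
- $\mathcal B_r=\exp\{N\le r\}$ and $\Omega=\exp\{N<\iota/2\}$.
- $\kappa(u)=\frac12|\log u|^2$, a function invariant under conjugation.

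## 3 A determinant inequality and the geometry of balls

We begin with the quantitative form, for rotations, of the determinant criteria in [20, Proposition 4.4 and Corollary 4.8].

**Proposition 3.1** *A matrix $R\in SO(q)$ is NS-psd if and only if*

$$\det(I+RS)\ \ge\ \det(I+R)\sqrt{\det S}\qquad\text{for all }S\in\mathcal S^q_+. \tag{3.1}$$

*If $R\succ0$, equality holds only for $S=I$.*

**Proof.** Let $R\succeq0$. An orthogonal change of basis preserves the hypotheses, so assume $S=\mathrm{diag}(s_1,\dots,s_q)$. Put $r_\alpha=\det R_{\alpha\alpha}$ and $s^\alpha=\prod_{i\in\alpha}s_i$.

Since $R$ is a $P_0$-matrix, $r_\alpha\ge0$. Since $R^{-1}=R^T$ and $\det R=1$, Jacobi's identity for complementary minors gives $r_\alpha=r_{\alpha^c}$. Therefore
$$\det(I+RS)=\sum_\alpha r_\alpha s^\alpha=\sum_\alpha r_\alpha\frac{s^\alpha+s^{\alpha^c}}2\ \ge\ \sqrt{\det S}\sum_\alpha r_\alpha .$$
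The last sum is $\det(I+R)$, which proves (3.1).

If $R\succ0$, every $r_\alpha$ is positive, so equality forces $s^\alpha=s^{\alpha^c}$ for all $\alpha$. Taking $\alpha=\emptyset$ gives $\det S=1$. Taking $\alpha=\{i\}$ then gives $s_i=1$.

The converse is trivial for $q=1$. For $q\ge2$, taking $S=uu^T$ in (3.1) gives $1+u^TRu\ge0$ for all $u$. Scaling $u$ shows that $R\succeq0$. □

**Corollary 3.2** *Let $R\in SO(q)$ with $R\succ0$, and let $H$ be a symmetric positive definite matrix commuting with $R$. If $P+Q=I$ and $P^THR^{-1}Q\in\mathcal S_+^q$, then*
$$\sqrt{|\det P\det Q|}\le\frac1{\det(I+R)}.$$
*Equality implies $Q=RP$.*

**Proof.** Conjugating $P$ and $Q$ by $H^{1/2}$ reduces the statement to $H=I$. We may assume that $P$ is invertible. Then
$$S:=R^{-1}QP^{-1}=P^{-T}(P^TR^{-1}Q)P^{-1}\in\mathcal S^q_+,\qquad (I+RS)P=I.$$
Hence $|\det P\det Q|=\det S/\det(I+RS)^2$, and Proposition 3.1 applies. □

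The next two lemmas are familiar for unitary groups; compare [19, 1]. We prove them in the form we need.

**Lemma 3.3** *The following statements hold.*

(i) *For $r<\iota$, the set $\mathcal B_r$ is the closed $d_N$-ball of radius $r$ about the identity.*

(ii) *Let $C,C'\subset\mathfrak g$ be closed, convex and $\mathrm{Ad}$-invariant. If $X\in C$, $Y\in C'$ and $N(X)+N(Y)<\iota$, then $\log(e^Ye^X)$ is defined and lies in $C+C'$.*

**Proof.** Consider a curve on $[0,1]$ with $u(0)=e^X$, $\dot uu^{-1}=Y(t)$ and $N(X)+\int_0^1N(Y)<\iota$. As long as $U=\log u$ is defined, (2.2) and $\varphi(0)=1$ give $\dot U=Y+[W,U]$ for some $W(t)\in\mathfrak g$.

Let $T(t)\in\mathrm{Ad}(G)$ solve $\dot T=(\mathrm{ad}\,W)T$ with $T(0)=I$. Then
$$U(t)=T(t)\Big(X+\int_0^tT(s)^{-1}Y(s)\,ds\Big).$$
So $N(U(t))\le N(X)+\int_0^1N(Y)<\iota$, and $U$ is defined on all of $[0,1]$.

For $X=0$, this shows that a curve of length less than $\iota$ from the identity to $u$ has length at least $N(\log u)$. The curve $e^{t\log u}$ attains that length, which proves (i). Taking $Y$ constant proves (ii). □

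**Lemma 3.4** *Let $u\in\Omega$, and suppose that $zu$ and $z^{-1}u$ lie in $\mathcal B_{\iota/2}$. If $z$ is not the identity, then $\kappa(zu)+\kappa(z^{-1}u)>2\kappa(u)$.*

**Proof.** Let $F$ be a smooth, convex, $\mathrm{Ad}$-invariant function on $\mathfrak g$. Invariance implies that $[U,\nabla F(U)]=0$ and that $\nabla^2F(U)$ commutes with $\mathrm{ad}\,U$. Along a geodesic $e^{U(t)}=e^{tZ}u_0$ contained in $\mathcal B_{\iota/2}$, (2.2) therefore gives
$$\frac d{dt}F(U)=\langle\nabla F(U),Z\rangle,\qquad \frac{d^2}{dt^2}F(U)=\langle\varphi(\mathrm{ad}\,U)Z_1,Z_1\rangle\ge0,$$
where $Z_1=\nabla^2F(U)^{1/2}Z$. So $\kappa$ is convex along such geodesics, and strictly convex inside $\Omega$. By smoothing $N$ with a radial kernel, we see that $N\circ\log$ is convex along them too.

Next let $u=e^U\in\Omega$ and $v=e^V\in\mathcal B_{\iota/2}$. By Lemma 3.3, $Z_s=\log(e^{sV}e^{-sU})$ is defined and continuous for $0\le s\le1$. Let $c_s(t)=e^{tZ_s}e^{sU}$ for $0\le t\le1$.

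The set of $s\in[0,1)$ with $c_s\subset\Omega$ is open and contains $0$. For such $s$, convexity gives $c_s\subset\mathcal B_{s\iota/2}$, so this set is also closed in $[0,1)$. Letting $s\to1$, we find $c_1\subset\mathcal B_{\iota/2}$. Hence
$$\kappa(v)>\kappa(u)+\langle U,\log(vu^{-1})\rangle\qquad(v\ne u).$$
Add these inequalities for $v=zu$ and $v=z^{-1}u$. □

## 4 The inequalities on compact groups

Let $f_1,f_2$ be Borel probability densities on $G$ such that $ab\in\mathcal B_{\iota/2}$ whenever $f_1(a)f_2(b)>0$. The same inclusion then holds on the product of their supports. Let $\gamma$ be a coupling that maximizes $\int\kappa(ab)\,d\gamma$, and let $\Gamma$ be its support. Put
$$D=\Omega\cap\{ab:(a,b)\in\Gamma\}.$$
This set is relatively closed in $\Omega$.

**Lemma 4.1** *The following statements hold.*

(i) *$ab\in D$ for $\gamma$-almost every $(a,b)$.*

(ii) *Each $g\in D$ has a unique factorization $g=a(g)b(g)$ with $(a(g),b(g))\in\Gamma$. The maps $a(\cdot)$ and $b(\cdot)$ are locally Lipschitz.*

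(iii) *At almost every $g\in D$,*
$$\sqrt{J_aJ_b}\le\frac1{\det(I+\mathrm{Ad}\sqrt g)}.$$

**Proof.** (i) Put $A=\{f_1>0\}$ and $B=\{f_2>0\}$. For $\gamma$-almost every pair, $a$ is a density point of $A$ and $b$ is a density point of $B$. Then $a^{-1}A$ and $bB^{-1}$ each fill more than three quarters of some small ball about the identity.

Consequently $a^{-1}A$ meets $zbB^{-1}$ for all $z$ near the identity, which means $azb\in AB$. So $ab$ lies in the interior of $\mathcal B_{\iota/2}$, which is $\Omega$.

(ii) Suppose $(a,b),(a',b')\in\Gamma$ and $ab=a'b'\in\Omega$. Write $a'=az$, $b'=z^{-1}b$ and $u=ba$. The products $ab$, $a'b$ and $ab'$ are conjugate to $u$, $zu$ and $z^{-1}u$. So (2.4) gives $2\kappa(u)\ge\kappa(zu)+\kappa(z^{-1}u)$. By Lemma 3.4, $z$ is the identity. This proves uniqueness, and compactness of $\Gamma$ gives continuity.

Now take $g,g'\in D$ near a fixed point of $D$. Write their factorizations as $(a,b)$ and $(ae^X,e^Yb)$, where $X,Y$ are small by continuity. Put $U=\log(ba)$. Since $\kappa(ae^{sX}e^{tY}b)=\kappa(e^{sX}e^{tY}ba)$, the first derivative formula in the proof of Lemma 3.4 and (2.2) give

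$$\partial_s\partial_t\,\kappa(ae^{sX}e^{tY}b)\big|_{s=t=0}=\langle X,\varphi(\mathrm{ad}\,U)Y\rangle. \tag{4.1}$$

By (2.4) and Taylor's formula,
$$\langle X,\varphi(\mathrm{ad}\,U)Y\rangle\ge-\eta|X||Y|,$$
where $\eta$ tends to zero as the neighborhood shrinks.

Substitute $Y=Z-X$. Since $\varphi(\mathrm{ad}\,U)\succ0$ uniformly in the neighborhood, we obtain $|X|+|Y|\le c|Z|$ for a constant $c$. The Riemannian distance from $g$ to $g'$ equals that from $e^X$ to $e^{-Y}$, which is at least $|Z|/2$ for small $X,Y$. This is the Lipschitz bound.

(iii) Identify the tangent spaces at $g$, $a$ and $b$ isometrically with $\mathfrak g$, using the curves $ae^{tZ}b$, $ae^{tX}$ and $e^{tY}b$. Let $P,Q$ be the derivatives of $a(\cdot),b(\cdot)$ in these coordinates. Differentiating $a(g)b(g)=g$ gives $P+Q=I$.

By (i) and (ii), Lemma 2.1 applies, with $\nu$ the distribution of $ab$. Together with (4.1) and (2.3), it shows that $P^THR^{-1}Q\in\mathcal S^q_+$ almost everywhere, where $R=\mathrm{Ad}\sqrt{ba}\succ0$. Since $R$ is conjugate to $\mathrm{Ad}\sqrt g$, Corollary 3.2 finishes the proof. □

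We can now prove the main result, in the functional form of Prékopa and Leindler.

**Theorem 4.2** *Let $G$ be a compact connected Lie group, with an $\mathrm{Ad}$-invariant norm of injectivity radius $\iota$. Let $f_1,f_2,h$ be nonnegative integrable Borel functions on $G$. Suppose that, whenever $f_1(a)f_2(b)>0$,*
$$ab\in\mathcal B_{\iota/2}\qquad\text{and}\qquad h(\sqrt{ab})\ge\sqrt{f_1(a)f_2(b)}.$$
*Then*
$$\int h\,d\mu\ \ge\ \Big(\int f_1\,d\mu\int f_2\,d\mu\Big)^{1/2}.$$
*In particular, (1.1) holds for all compact $A,B\subseteq G$ with $AB\subseteq\mathcal B_{\iota/2}$.*

**Proof.** We may assume $\int f_1=\int f_2=1$. Squaring is a diffeomorphism from $\exp\{N<\iota/4\}$ onto $\Omega$, and its Jacobian at $w$ is $\det(I+\mathrm{Ad}\,w)$. Lemmas 2.1 and 4.1 give

$$1\le\int_D\sqrt{f_1(a)f_2(b)J_aJ_b}\,d\mu\le\int_D\frac{h(\sqrt g)}{\det(I+\mathrm{Ad}\sqrt g)}\,d\mu(g)=\int_{\sqrt D}h\,d\mu\le\int h\,d\mu. \tag{4.2}$$

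Taking indicator functions gives (1.1). □

The next theorem shows that the inequality is sharp and identifies the extremal sets.

**Theorem 4.3** *Let $C\subseteq\{N\le\iota/4\}$ be compact, convex and $\mathrm{Ad}$-invariant, with $0$ in its interior. If $A,B\subseteq G$ are compact and $AB\subseteq\exp(2C)$, then*
$$\mu(A)\mu(B)\le\mu(\exp C)^2.$$
*Equality holds if and only if $A=(\exp C)m$ and $B=m^{-1}\exp C$ for some $m\in G$.*

**Proof.** The inequality follows from Theorem 4.2. The stated pairs satisfy the hypothesis by Lemma 3.3 (ii), and they give equality.

Conversely, assume equality. Take $f_1,f_2,h$ to be the uniform probability densities on $A$, $B$ and $\exp C$. Then every step of (4.2) is an equality.

The last step shows that $D$ has full measure in $\exp(2C)$. Since $D$ is relatively closed in $\Omega$, it contains the connected open set $\mathcal O=\exp(\mathrm{int}\,2C)$. The second step and Corollary 3.2 show that $Q=RP$ almost everywhere on $\mathcal O$, in the notation of Lemma 4.1. Thus $P=(I+R)^{-1}$.

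Put $w(g)=\sqrt g$ and $m(g)=w(g)^{-1}a(g)$. Then $a=wm$, $b=m^{-1}w$ and $R=\mathrm{Ad}(m^{-1}wm)$. We show that $dm=0$ at each point where $P=(I+R)^{-1}$.

Freeze $m$ at such a point and move $w$ along $we^{tW}$. The factors $wm$ and $m^{-1}w$ move with velocities
$$X=\mathrm{Ad}(m^{-1})W,\qquad Y=\mathrm{Ad}(m^{-1}w)W=RX.$$
Their product $g=w^2$ moves with velocity $Z=(I+R)X$, so $PZ=X$. Hence $a(g)$ and $w(g)m$, with $m$ frozen, have the same derivative. This says that $dm=0$.

The map $m$ is locally Lipschitz, so it is constant on $\mathcal O$. As $A$ and $B$ are closed, $A\supseteq(\exp C)m$ and $B\supseteq m^{-1}\exp C$.

For the reverse inclusions, let $a\in A$. Then $am^{-1}\exp C\subseteq\exp(2C)$. In particular, $am^{-1}=e^X$ for some $X\in2C$. Let $X_0$ be the metric projection of $X$ onto $C$. By uniqueness it is fixed by every $e^{t\,\mathrm{ad}X}$, so $[X,X_0]=0$.

Thus $e^{X+X_0}\in\exp(2C)$. Since $N(X+X_0)<\iota$, we get $(X+X_0)/2\in C$, which forces $X=X_0$. So $a\in(\exp C)m$. The argument for $B$ is the same. □

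Taking $B=A^{-1}$ and $C=\{N\le r\}$ gives the isodiametric inequality.

**Corollary 4.4** *Let $0<r\le\iota/4$. Every closed set $A\subseteq G$ of $d_N$-diameter at most $2r$ satisfies $\mu(A)\le\mu(\mathcal B_r)$. Equality holds if and only if $A$ is a ball of radius $r$.*

For simply connected $G$ one may take $N(X)=\|\mathrm{ad}\,X\|$. Then $\iota=2\pi$, because the cut locus coincides with the first conjugate locus [5]. In this case the range of Theorem 4.2 ends exactly where $\mathrm{Ad}\sqrt{ab}$ leaves the NS-psd cone.

We close the section by answering the question in the introduction. Complex and quaternionic matrices are regarded as real matrices in the usual way.

**Corollary 4.5** *Let $G$ be $O(n)$ with $n\ge2$, $U(n)$, or the compact symplectic group $Sp(n)$.*

(i) *If $A,B\subseteq G$ are compact and $ab\succeq0$ for all $a\in A$ and $b\in B$, then (1.1) holds.*

(ii) *Let $0<r\le\pi/4$. If $A\subseteq G$ is closed and $\|U-V\|\le2\sin r$ for all $U,V\in A$, then*
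$$\mu(A)\le\mu\{W\in G:\ W-(\cos r)I\succeq0\}.$$
*Equality holds exactly for the translates of the set on the right.*

*In particular, the largest closed sets with $UV^T\succeq0$ for all their members $U,V$ are the translates of $\{W\in G:W+W^T-\sqrt2\,I\succeq0\}$.*

**Proof.** Let $N$ be the operator norm. The principal matrix logarithm shows that $\iota=\pi$ and that $\mathcal B_r=\{W\in G:W-(\cos r)I\succeq0\}$ for $r<\pi$. Moreover, $\|U-V\|\le2\sin r$ is equivalent to $UV^{-1}\in\mathcal B_{2r}$.

For $O(n)$, an NS-psd element has determinant $1$. Replacing $(A,B)$ by $(Ac,c^{-1}B)$ for a suitable $c$ therefore moves both sets into $SO(n)$. Now apply Theorem 4.2 and Corollary 4.4. □

## 5 Small diameters in symmetric spaces

Let $\mathcal X$ be a Riemannian symmetric space, compact or not. Let $N$ be a family of norms on its tangent spaces that is invariant under parallel transport, for example the Riemannian norm. Let $d_N$ be the associated length distance. The transvections of $\mathcal X$ act transitively and preserve $N$, so the estimates below are uniform in the base point.

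For a small tangent vector $v$, let $\mathcal R_v=\mathrm{Rm}(\cdot,v)v$ be the Jacobi operator. Define, by power series,
$$C_v=\cos\sqrt{\mathcal R_v},\qquad S_v=\frac{\sin\sqrt{\mathcal R_v}}{\sqrt{\mathcal R_v}}.$$
These are commuting symmetric operators close to $I$. In a parallel frame, the derivative of $\exp$ at $v$ is $S_v$.

For nearby points, $d_N(x,y)=N(\log_xy)$. Indeed, along a curve $y(t)=\exp_xU(t)$ we have $\dot U=Y+\mathrm{Rm}(W,U)U$ for some $W$, where $Y$ is $\dot y$ transported to $x$. The operator $\mathrm{Rm}(W,U)$ lies in the holonomy algebra. So the proof of Lemma 3.3 (i) applies, with the holonomy group in place of $\mathrm{Ad}(G)$.

There is now no product with which to parametrize $\Gamma$. We use half the displacement between the two points instead, and control the resulting error by the Poincaré inequality.

**Theorem 5.1** *There is $r_0=r_0(\mathcal X,N)>0$ with the following property. If $0<r\le r_0$ and $A\subseteq\mathcal X$ is a closed set of $d_N$-diameter at most $2r$, then its volume is at most that of a $d_N$-ball of radius $r$. Equality holds if and only if $A$ is such a ball.*

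**Proof.** Let $V_r$ be the volume of the ball. We assume $\mathrm{vol}(A)\ge V_r$ and show that $A$ is a ball of radius $r$. Constants $c$ depend only on $(\mathcal X,N)$ and may change from line to line.

Let $k(x,y)$ be half the squared Riemannian distance. Let $\gamma$ be a coupling of the uniform distribution on $A$ with itself that maximizes $\int k\,d\gamma$, and let $\Gamma$ be its support. Write each pair in $\Gamma$ as
$$x=\exp_mv,\qquad y=\exp_m(-v),\qquad N(v)\le r.$$
Let $o$ be the Riemannian center of mass of the midpoints [10], so that $\int\log_om\,d\gamma=0$. We use normal coordinates at $o$, in which all the points involved have size $O(r)$. Transport $v$ radially from $m$ to $o$. This gives a vector $\xi$ in $K=\{N\le r\}\subset T_o\mathcal X$.

(1) *$\Gamma$ is a Lipschitz graph.* The mixed Hessian of $k$ is $-I+O(r)$. For two pairs in $\Gamma$, (2.4) therefore gives $\langle\Delta x,\Delta y\rangle\le cr|\Delta x||\Delta y|$. Hence
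$$|\Delta x+\Delta y|\le(1+cr)|\Delta x-\Delta y|.$$
The derivative of $(x,y)\mapsto(m,\xi)$ differs by $O(r)$ from that of $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$. So $|\Delta m|\le2|\Delta\xi|$ for small $r$.

Thus $\Gamma$ is described by a $2$-Lipschitz function $m(\xi)$ on a compact set $D\subseteq K$. By Kirszbraun's theorem [6], extend $m$ to a $2$-Lipschitz function on $K$.

(2) *The Jacobians.* Consider a variation $Z$ of $\xi$. Let $\delta m$ be the variation of $m$, and $\nabla v$ the covariant variation of $v$. The connection form of the radial frame vanishes at $o$, so in that frame
$$\nabla v=(I+E)Z,\qquad \|E\|\le cr|m|\,\|dm\|.$$
Write $C=C_v$ and $S=S_v$. In a parallel frame along the geodesic from $y$ to $x$, the Jacobi equation gives
$$\delta x=C\,\delta m+S\,\nabla v,\qquad \delta y=C\,\delta m-S\,\nabla v.$$
Since $\mathrm{grad}_xk=-\log_xy$ and $S_{2v}=CS$, the mixed Hessian of $k$ is $-(CS)^{-1}$.

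Put $\zeta=(SC^{-1})^{1/2}\nabla v$, which depends invertibly on $Z$. Define the matrix $\Sigma$ by $(CS^{-1})^{1/2}\delta m=\Sigma\zeta$. Then
$$\delta x=(CS)^{1/2}(I+\Sigma)\zeta,\qquad \delta y=-(CS)^{1/2}(I-\Sigma)\zeta.$$
By Lemma 2.1 (ii), $(I+\Sigma^T)(I-\Sigma)$ is symmetric and positive semidefinite almost everywhere on $D$. So $\Sigma$ is symmetric and $\|\Sigma\|\le1$. Also $\|dm\|\le2\|\Sigma\|$ for small $r$.

Put $\theta(\xi)=\det S_\xi=1+O(r^2)$. Then $\int_K\theta=V_r$, and $\det S=\theta(\xi)$ because the curvature tensor is parallel. Since $\sqrt{\det(I-\Sigma^2)}\le1-\frac12\|\Sigma\|^2$, we obtain

$$\sqrt{J_xJ_y}=\theta\det(I+E)\sqrt{\det(I-\Sigma^2)}\le\theta\Big(1-\tfrac18\|dm\|^2+cr|m|\,\|dm\|\Big). \tag{5.1}$$

(3) *Integration.* The right side of (5.1) is at least $\theta/2$ almost everywhere on $K$, because $\|dm\|\le2$. Lemma 2.1 (i) now gives

$$\mathrm{vol}(A)\le\int_D\sqrt{J_xJ_y}\le V_r-\frac12\int_{K\setminus D}\theta-\frac18\int_K\theta\|dm\|^2+cr\int_K|m|\,\|dm\|. \tag{5.2}$$

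The same lemma shows that the density $p$ of $\xi$ is at most $c/\mathrm{vol}(A)$. Hence $p\le c/|K|$, where $|K|$ is the Euclidean volume of $K$.

Let $\bar m$ be the average of $m$ over $K$. Since $\int mp=0$, we have $\bar m=-\int(m-\bar m)p$. The Cauchy–Schwarz inequality and the Poincaré inequality on the convex body $K$ give
$$\|m\|_{L^2(K)}\le c\|m-\bar m\|_{L^2(K)}\le cr\|dm\|_{L^2(K)}.$$
So the last term of (5.2) is at most $cr^2\int_K\|dm\|^2$. For small $r$, the assumption $\mathrm{vol}(A)\ge V_r$ then forces $dm=0$ almost everywhere and $|K\setminus D|=0$.

Thus $m\equiv0$ and $D=K$, so $A$ contains the ball $\exp_oK$. A point $\exp_o\xi\in A$ with $N(\xi)>r$ would be at distance more than $2r$ from $\exp_o(-r\xi/N(\xi))\in A$. Hence $A=\exp_oK$. □

## 6 Conclusions

The $P_0$ property of NS-psd rotations gives the determinant inequality (3.1). In an optimal transport argument, this inequality exactly balances the Jacobian of the squaring map. The result is a sharp Brunn–Minkowski inequality and an isodiametric inequality on compact connected Lie groups, both valid up to half the injectivity radius. In general symmetric spaces we have proved the isodiametric inequality only for sufficiently small diameters.

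Some restriction on the diameter is necessary. With the operator norm, the whole of $SO(n)$ has diameter $\iota$, although a ball of radius $\iota/2$ is a proper subset. We have not settled diameters between $\iota/2$ and $\iota$, and Proposition 3.1 shows that our pointwise estimate fails once $\mathrm{Ad}\sqrt{ab}$ is no longer NS-psd. In particular, we leave open whether $\mathcal M^n_+\cap O(n)$ has Haar measure at least that of every set of orthogonal matrices whose convex hull contains no singular matrix.
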